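\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}}

\begin{document}

\title{A Short Proof of the Characterization of Truthful\\ Multi-Slot Multi-Armed Bandit Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a pay-per-click auction, a search engine assigns $m$ slots to $k$ advertisers over $T$ rounds, and it sees clicks only on the ads that it displays. Das Sarma, Gujar, and Narahari characterized the deterministic, non-degenerate, truthful mechanisms for this problem when clicks are unconstrained: the allocation rule is \emph{strongly pointwise monotone} and \emph{weakly separated}, and the payments follow Myerson's formula. We give a short, self-contained proof. Both conditions are read off one identity: an advertiser's gain from a single final click equals the length of the set of lower bids that would win her that impression. The proof needs no minimal counterexample and no single-slot result. We take weak separatedness in the sense in which those authors explain and use it, and we show that the set inclusion printed as its definition is too strong to be necessary.
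\end{abstract}

\section{Introduction}

A search engine that sells ad slots by the click knows neither what a click is worth to an advertiser nor the click through rates (CTRs) of the ads. It asks for bids to find out the first, and it experiments with the ads to find out the second. A rule for doing both is a \emph{multi-armed bandit (MAB) mechanism}. It is \emph{dominant strategy incentive compatible} (DSIC), or truthful, if no advertiser ever gains by misreporting her value.

Truthfulness determines an advertiser's payment from the clicks she would have received at lower bids. The search engine, however, has seen only the clicks at the bids actually made. This paper gives a simple way to work out which allocation rules can meet both demands.

\subsection{Related Work}

The payment formula for single parameter agents is due to Myerson \cite{M} and to Archer and Tardos \cite{AT}. Babaioff, Sharma, and Slivkins \cite{BSS} and, independently, Devanur and Kakade \cite{DK} discovered that unobserved clicks obstruct its use. For one slot, \cite{BSS} characterizes truthfulness by pointwise monotonicity and weak separatedness. The survey of Nedelec et al.\ \cite{N} presents the single-slot argument, with a separate proof by contradiction for each of its two necessary conditions.

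Das Sarma, Gujar, and Narahari \cite[Theorem 3.1]{DGN} extended the characterization to several slots. This is the theorem we prove, and we know of no other proof of it for $m>1$. Their argument for weak separatedness rests on an auxiliary claim about influence and an earliest counterexample. It splits according to whose click is influential, and each case is completed by a reference to \cite{BSS}. Our comparisons refer to the arXiv text of \cite{DGN}.

Later work includes randomized mechanisms that avoid the obstruction \cite{BKS} and multi-slot mechanisms for structured click models \cite{G}.

\subsection{Our Contributions}

The earlier proofs of separatedness in \cite{BSS,DGN} compare an agent's \emph{total} clicks under two realizations. Gains and losses in different rounds can cancel, so the counterexample has to be chosen with care. We remove the other rounds by subtraction. Erase all clicks from round $t$ onwards, put back one click for agent $i$ in slot $j$ of round $t$, and take the difference of her utilities. What remains, identity (\ref{eq:key}), involves that one impression only. Each necessary condition then follows in a few lines. Table \ref{tab:compare} compares the two proofs.

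\begin{table}[htb]
\centering\small
\begin{tabular}{|p{0.22\textwidth}|p{0.39\textwidth}|p{0.27\textwidth}|}
\hline
Part & In \cite{DGN} & Here\\
\hline
Payments & First and second order conditions & Riemann sums\\
\hline
Strong pointwise monotonicity & Earliest counterexample (this step has a gap; see Example \ref{ex:norm}) & Identity (\ref{eq:key})\\
\hline
Weak separatedness & Auxiliary claim, earliest counterexample, first influenced round, two cases, details from \cite{BSS} & Identity (\ref{eq:key}), with one more bit toggled\\
\hline
Sufficiency & Recovering the allocations at lower bids & Toggling one unobserved bit at a time\\
\hline
\end{tabular}
\caption{The two proofs}
\label{tab:compare}
\end{table}

Several ingredients are borrowed, and Step 1 below is entirely standard. As we recall their proofs, Babaioff et al.\ obtain pointwise monotonicity by erasing later clicks and toggling the agent's own click, and they also argue bit by bit for sufficiency. Devanur and Kakade treat allocations and prices as polynomials in the click bits, and our subtraction extracts a coefficient in the same spirit. What we add is to keep the one-click comparison as an exact identity and to derive weak separatedness from it too, for any number of slots.

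Section \ref{sec:setup} fixes the model. Section \ref{sec:char} contains the proof, followed by three examples on the wording of the hypotheses. Section \ref{sec:con} concludes.

\section{System Set up and Notation}
\label{sec:setup}

There are $k$ agents, $m\le k$ slots and $T$ rounds. Agent $i$ has a private value $v_i\ge0$ per click and submits one bid $b_i\ge0$ at the start. We call a triple $f=(i,j,t)$ of an agent, a slot and a round a \emph{cell} of agent $i$. A \emph{realization} $\rho$ gives each cell a bit $\rho_f=\rho_{ij}(t)$, which says whether the ad would be clicked there. We write $\rho\oplus e$ for $\rho$ with the bit of cell $e$ toggled.

A bid vector $b$ and a realization $\rho$ determine a \emph{run} $(b,\rho)$. In each round, a deterministic allocation rule $A$ assigns the slots to distinct agents. The cell $f=(i,j,t)$ is \emph{displayed}, written $A_f(b,\rho)=1$, if $i$ gets slot $j$ in round $t$. Otherwise it is \emph{hidden}, and $A_f(b,\rho)=0$. The number of clicks of agent $i$ is
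\[
C_i(b,\rho)=\sum_{\text{cells $f$ of $i$}}\rho_f\,A_f(b,\rho).
\]
The \emph{record} of a run is the list of displayed cells with their bits. The allocation in a round depends only on the bids and the record so far. At fixed bids, this has two consequences, by induction on the rounds.
\begin{itemize}
\item[(R1)] Realizations that agree before round $t$ lead to the same displayed cells in rounds $1,\dots,t$.
\item[(R2)] Toggling a hidden cell does not change the record.
\end{itemize}
A \emph{mechanism} $(A,P)$ also charges each agent a payment $P_i(b,\rho)$, which must be a function of the bids and the record.

\subsection{Important Notions and Definitions}

\begin{definition}[DSIC, Normalized]
A mechanism is \emph{DSIC} if, for all $i,v_i,b_{-i},\rho$, the bid $b_i=v_i$ maximizes $v_iC_i(b,\rho)-P_i(b,\rho)$. It is \emph{normalized} if $P_i(b,\rho)=0$ whenever $b_i=0$.\footnote{If only positive bids are allowed, require $P_i\to0$ as $b_i\to0$, and read $U(0,\rho)$ in the proof as a limit.}
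\end{definition}

\begin{definition}[Non-degenerate]
\label{def:nd}
The rule $A$ is \emph{non-degenerate} if, for every run $(b,\rho)$, every cell $e$ displayed in it, and every cell $f$ of any agent $i$, there is an interval of bids of positive length containing $b_i$ on which both $A_f((\cdot,b_{-i}),\rho)$ and $A_f((\cdot,b_{-i}),\rho\oplus e)$ are constant.
\end{definition}

This notion is imported into \cite{DGN} from \cite{BSS} without being restated, and the multi-slot wording above is ours. Any stronger version is covered as well. Example \ref{ex:nd} shows why the interval must be common to the two realizations.

\begin{definition}[Weakly Separated]
\label{def:ws}
A cell $e$ displayed in $(b,\rho)$ is \emph{$i$-influential} there if $A_f(b,\rho\oplus e)\ne A_f(b,\rho)$ for some cell $f$ of $i$. The rule $A$ is \emph{weakly separated} if every cell that is $i$-influential in a run $(b,\rho)$ is still displayed in $((b_i^+,b_{-i}),\rho)$ for all $b_i^+>b_i$.
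\end{definition}

For $m=1$ this is Definition 1.4 of \cite{BSS}. It is also the condition used in the proof in \cite{DGN}, where a violation is a bit that goes unobserved at the higher bid. The inclusion printed in Definition 2.7 of \cite{DGN} literally asks for more, namely that the cell remain \emph{$i$-influential}. That implies our condition, so our sufficiency proof covers it. It is not necessary for truthfulness, as Example \ref{ex:incl} shows.

In \cite{DGN}, influence under the given clicks of a round is also distinguished from influence under some choice of those clicks. Both yield the same Definition \ref{def:ws}, because it ranges over all $\rho$ and, by (R1), the clicks of a round do not affect what is displayed in that round.

\section{Characterization of Truthful MAB Mechanisms}
\label{sec:char}

\subsection{Unknown and Unconstrained CTRs}

Here every assignment of bits to the cells is a possible realization.

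\begin{definition}[Strong Pointwise Monotonicity]
The rule $A$ is \emph{strongly pointwise monotone} if $A_f((\cdot,b_{-i}),\rho)$ is non-decreasing for all $i,b_{-i},\rho$ and every cell $f$ of $i$. In words, raising her bid never costs an agent a slot that she holds in a given round.
\end{definition}

\begin{theorem}[Das Sarma, Gujar, and Narahari]
\label{thm:main}
Let $A$ be a deterministic, non-degenerate allocation rule. There is a normalized DSIC mechanism $(A,P)$ if and only if $A$ is strongly pointwise monotone and weakly separated. In that case $P$ is unique:
\begin{equation}
\label{eq:pay}
P_i(b,\rho)=b_iC_i(b,\rho)-\int_0^{b_i}C_i((x,b_{-i}),\rho)\,dx .
\end{equation}
\end{theorem}

\begin{proof}
Step 1 recalls the payment formula, Step 2 proves the identity, Step 3 deduces both conditions, and Step 4 proves the converse. We fix $i$ and $b_{-i}$ and drop them from the notation. The letters $x,y$ denote bids of agent $i$.

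\step{Step 1: Payments.}
Put $U(y,\rho)=yC(y,\rho)-P(y,\rho)$. Truthfulness for agent $i$ says that, for all $\rho$ and $x<y$,
\[
(y-x)\,C(x,\rho)\;\le\;U(y,\rho)-U(x,\rho)\;\le\;(y-x)\,C(y,\rho),
\]
and normalization says that $U(0,\rho)=0$. If these hold, then $C(\cdot,\rho)$ is non-decreasing, and $U(y,\rho)$ lies between its lower and upper Riemann sums for every partition of $[0,y]$. Hence
\begin{equation}
\label{eq:U}
U(y,\rho)=\int_0^yC(x,\rho)\,dx,
\end{equation}
which is (\ref{eq:pay}). Conversely, if $C(\cdot,\rho)$ is non-decreasing, then (\ref{eq:U}) gives both inequalities and $U(0,\rho)=0$.

\step{Step 2: One final click.}
Let $(A,P)$ be normalized and DSIC, and let $f$ be any cell of $i$, say in round $t$. Write $\bar\rho$ for $\rho$ with all bits of rounds $t,\dots,T$ set to $0$. By (R1), at any bid the realizations $\rho$, $\bar\rho$ and $\bar\rho\oplus f$ display the same cells in rounds $1,\dots,t$. From round $t$ onwards, $\bar\rho$ has no click and $\bar\rho\oplus f$ has only the click at $f$. So $C(x,\bar\rho\oplus f)-C(x,\bar\rho)=A_f(x,\rho)$ for every $x$, and (\ref{eq:U}) gives
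\begin{equation}
\label{eq:key}
\boxed{\;\int_0^yA_f(x,\rho)\,dx\;=\;U(y,\bar\rho\oplus f)-U(y,\bar\rho).\;}
\end{equation}
Since $U$ is a function of the bids and the record, (R2) shows that only the toggling of a displayed cell can change it. The three realizations display the same cells up to round $t$, so:
\begin{itemize}
\item[$(*)$] If toggling a cell of rounds $1,\dots,t$ changes $U(y,\bar\rho)$ or $U(y,\bar\rho\oplus f)$, then that cell is displayed in $(y,\rho)$.
\end{itemize}

\step{Step 3: Necessity.}
Let $x<y$.

Suppose that $f$ is displayed in $(x,\rho)$. By non-degeneracy, the integral in (\ref{eq:key}) is positive. So toggling $f$ changes $U(y,\bar\rho)$, and $f$ is displayed in $(y,\rho)$ by $(*)$. This is strong pointwise monotonicity.

Suppose next that a cell $e$ displayed in $(x,\rho)$ satisfies $A_f(x,\rho\oplus e)\neq A_f(x,\rho)$. By (R1), $e$ lies before round $t$, so $\overline{\rho\oplus e}=\bar\rho\oplus e$. The functions $A_f(\cdot,\rho)$ and $A_f(\cdot,\rho\oplus e)$ are non-decreasing and $\{0,1\}$-valued, so one of them is everywhere at least the other. By non-degeneracy, they differ on a subinterval of $[0,y]$ of positive length. Toggling $e$ therefore changes the left side of (\ref{eq:key}), and hence one of the two terms on the right. By $(*)$, $e$ is displayed in $(y,\rho)$. This is weak separatedness.

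\step{Step 4: Sufficiency.}
Let $A$ satisfy both conditions, and define $P$ by (\ref{eq:pay}). The function $C(\cdot,\rho)=\sum_f\rho_fA_f(\cdot,\rho)$ is non-decreasing. By Step 1, it remains only to show that $P(y,\rho)$ is determined by the bids and the record.

Let $e$ be hidden in $(y,\rho)$, and let $x\le y$. We claim that $C(x,\rho\oplus e)=C(x,\rho)$. If $e$ is hidden in $(x,\rho)$, this follows from (R2). Otherwise, raising the bid from $x$ to $y$ removes $e$ from display. Then $e$ is not a cell of $i$, by monotonicity, and it is not $i$-influential in $(x,\rho)$, by separatedness. So toggling $e$ changes no factor in $\sum_f\rho_fA_f(x,\rho)$, which proves the claim. By (\ref{eq:pay}), $P(y,\rho\oplus e)=P(y,\rho)$.

Two realizations with the same record at bid $y$ differ only in hidden cells. Toggle these one at a time. By (R2) they stay hidden throughout, so the payment never changes.
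\end{proof}

\subsubsection*{Implications of the Identity}

Let $\theta_f(\rho)=\inf\{x:A_f(x,\rho)=1\}$ be the critical bid for a cell $f$ of agent $i$. By (\ref{eq:pay}) and monotonicity, she pays $\theta_f(\rho)$ for each of her displayed cells $f$ that is clicked. When $f$ is displayed in $(y,\rho)$, the left side of (\ref{eq:key}) is $y-\theta_f(\rho)$, so
\[
\theta_f(\rho)=P(y,\bar\rho\oplus f)-P(y,\bar\rho).
\]
The right side can be computed from the bids and the record before round $t$. Thus a normalized truthful mechanism knows the price of each click before it shows the ad, even though it may wait until round $T$ to charge.

\subsection{The Wording of the Hypotheses}

The following examples are not used in the proof. Each has two agents, two rounds and one slot. Agent 2 pays nothing, her bid is ignored, and she takes the slot whenever agent 1 does not. For $m>1$, add agents who always hold slots $2,\dots,m$ for free. Let $e=(2,1,1)$ be the cell of agent 2 in round 1.

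\begin{example}[Influence need not persist]
\label{ex:incl}
Show agent 2 in round 1. Show agent 1 in round 2 exactly when $b_1\ge1+\rho_e$, at the price $1+\rho_e$ per click. This posted price mechanism is normalized, DSIC and non-degenerate. For every $\rho$, the cell $e$ is $1$-influential at $b_1=1$. At $b_1=2$ it is still displayed but influences nothing. So the literal inclusion of influential sets in \cite{DGN} is not necessary.
\end{example}

\begin{example}[Normalization is needed]
\label{ex:norm}
Show agent 1 in round 1 exactly when $b_1\ge1$, and in round 2 unless she has already received a click. Charge her $1$ per click. She gets $\rho_{11}(2)$ clicks if $b_1<1$, and $\max\{\rho_{11}(1),\rho_{11}(2)\}$ clicks otherwise. Her utility is $(v_1-1)C_1$, so the mechanism is DSIC. It is non-degenerate but not normalized. When $\rho_{11}(1)=1$, raising her bid from $0$ to $1$ costs her round 2.

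Normalization, which \cite{DGN} imposes in the course of the proof, is therefore essential. The example also shows that monotonicity of the total number of clicks does not imply strong pointwise monotonicity, although Step 2 of the proof in \cite{DGN} uses nothing more.
\end{example}

\begin{example}[A common interval is needed]
\label{ex:nd}
Show agent 1 in round 1 exactly when $b_1\ge2$, at the price $2$ per click. Show her in round 2, at the price $1$ per click, exactly when $b_1>1$, or $b_1=1$ and $\rho_e=1$. This mechanism is normalized and DSIC. For each single $\rho$, every bid lies in an interval of positive length on which the whole allocation is constant. Yet $e$ is $1$-influential at $b_1=1$ and hidden at $b_1=2$. So the theorem would fail if Definition \ref{def:nd} allowed separate intervals for $\rho$ and $\rho\oplus e$.
\end{example}

\section{Conclusion}
\label{sec:con}

We have derived the characterization of truthful multi-slot MAB mechanisms with unconstrained CTRs from the utility of one final click. The proof never uses the constraint that slots are matched to distinct agents. It therefore applies whichever sets of cells may be displayed together, and it includes the single-slot characterization of \cite{BSS}. It does use the freedom to place a click in one cell alone, together with truthfulness for every realization. We make no claim about the click precedence and in-expectation settings of \cite{DGN}, where one or the other is unavailable.

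\begin{thebibliography}{9}

\bibitem{AT} A.~Archer and \'E.~Tardos. Truthful mechanisms for one-parameter agents. In \emph{Proc.\ 42nd IEEE FOCS}, 2001.

\bibitem{BKS} M.~Babaioff, R.~D. Kleinberg, and A.~Slivkins. Truthful mechanisms with implicit payment computation. arXiv:1004.3630.

\bibitem{BSS} M.~Babaioff, Y.~Sharma, and A.~Slivkins. Characterizing truthful multi-armed bandit mechanisms. \emph{SIAM J.\ Comput.}, 43(1):194--230, 2014. Preliminary version in ACM EC 2009. Numbering follows arXiv:0812.2291, version of May 2013.

\bibitem{DGN} A.~Das Sarma, S.~Gujar, and Y.~Narahari. Multi-armed bandit mechanisms for multi-slot sponsored search auctions. arXiv:1001.1414, 2010. Journal version: Truthful multi-armed bandit mechanisms for multi-slot sponsored search auctions, \emph{Current Science}, 103(9):1064--1077, 2012.

\bibitem{DK} N.~R. Devanur and S.~M. Kakade. The price of truthfulness for pay-per-click auctions. In \emph{Proc.\ 10th ACM EC}, 2009.

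\bibitem{G} N.~Gatti, A.~Lazaric, M.~Rocco, and F.~Trov\`o. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. arXiv:1405.2484.

\bibitem{M} R.~B. Myerson. Optimal auction design. \emph{Math.\ Oper.\ Res.}, 6(1):58--73, 1981.

\bibitem{N} T.~Nedelec, C.~Calauz\`enes, N.~El Karoui, and V.~Perchet. Learning in repeated auctions. arXiv:2011.09365.

\end{thebibliography}

\end{document}
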